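# Orbiting or Hitting the Optimum: Counterfactual Credit and Best-So-Far Regret in Noisy Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Bayesian optimization is often judged by its best-so-far regret, the gap between the optimum and the best true value evaluated. We determine how fast this gap can fall while the cumulative regret stays optimal. Our rule alternates optimistic queries with queries of largest counterfactual credit, defined as the most that the best evaluated value could lose through the absence of a point.

On a known ball of the Matérn space of smoothness $\nu>2$ on $[0,1]^d$, with Gaussian noise, the rule is minimax optimal for both criteria at once, up to logarithms. Its cumulative regret is $\tilde O(T^{1-\alpha})$ and its best-so-far regret is $\tilde O(T^{-\alpha(1+4/d)})$, where $\alpha=\nu/(2\nu+d)$. At a unique, interior, nondegenerate maximum these become $\tilde O(\sqrt T)$ and $\tilde O(T^{-1/2-2/d})$. No policy with that expected cumulative regret improves the second exponent uniformly over small translations of the objective.

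GP-UCB obtains none of this acceleration. For the squared exponential kernel, an objective in its RKHS with such a maximum, and $\beta_t\sim b(\log t)^q$ with $q>1/2$, its queries orbit the maximizer. On the usual confidence event, and barring an exact hit, its best-so-far regret is asymptotic to $d\sigma\beta_T/\sqrt{8(d+2)T}$, where $\sigma^2$ is the noise variance. The same holds for the credit-weighted UCB of Wei et al. (2025).

## 1 Introduction

Bayesian optimization (BO) chooses noisy evaluations of an expensive function with the help of a Gaussian process (GP) surrogate. Its theory mostly bounds the cumulative regret $R_T$. Its experiments commonly plot the best-so-far regret $r_T$, often called simple regret. The standard link between the two is $r_T\le R_T/T$.

Wei et al. (2025) argue that queries contribute unequally to reaching the optimum, so that a policy which measures the contribution should get there sooner. Their method, CCGBO, multiplies the upper confidence bound (UCB) by a decaying credit weight. They bound its cumulative regret by the GP-UCB rate and observe faster best-so-far curves, but prove no acceleration. This leaves a basic question. *Can credit improve the rate of the best-so-far regret without worsening the rate of the cumulative regret, and by how much?*

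It can, provided that credit is used to select queries. Decaying weights do not suffice. The table gives the answer for the squared exponential kernel at a unique, interior, nondegenerate maximum, under the conditions of Section 5. Here $c_d=d/\sqrt{8(d+2)}$.

| Policy | $R_T$ | $r_T$ |
|---|---|---|
| GP-UCB and CCGBO | $\sim 2c_d\sigma\beta_T\sqrt T$ | $\sim c_d\sigma\beta_T/\sqrt T$ |
| Algorithm 1 | $\tilde O(\sqrt T)$ | $\tilde O(T^{-1/2-2/d})$ |
| Any policy with $\mathbb E R_T=\tilde O(\sqrt T)$ | | $\tilde\Omega(T^{-1/2-2/d})$ on some translate |

We make three contributions.

- **One rule for both criteria.** For Matérn smoothness $\nu>2$, an anytime rule has average regret $\tilde O(T^{-\alpha})$ and best-so-far regret $\tilde O(T^{-\alpha(1+4/d)})$. The exponent $\alpha$ adapts to the size of the near-optimal sets (Theorem 5.1).
- **Matching lower bounds.** Both exponents are optimal in the worst case. At a nondegenerate interior maximum, a further polynomial gain that is uniform over translations must be paid for in cumulative regret (Theorem 5.2).
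- **Exact asymptotics of GP-UCB.** In the squared exponential setting above, we find the leading terms of both regrets. They depend on neither the Hessian, the lengthscale nor the credit weights (Theorem 5.3).

Best-so-far regret records that a good point has been evaluated. It does not say that the learner can identify that point. Our results concern the number of evaluations, and we do not claim that the rule is computationally efficient.

## 2 Related Works

**Regret of Kernel Bandits.** *(1) Cumulative and recommendation regret.* On Matérn balls the minimax exponents are $(\nu+d)/(2\nu+d)$ for cumulative regret and $-\nu/(2\nu+d)$ for one recommended point (Scarlett et al., 2017; Vakili et al., 2021; Li and Scarlett, 2022). Bubeck et al. (2011) show that these two goals can conflict on a fixed instance. *(2) Best-so-far regret.* Bull (2011) and Wang et al. (2026) obtain sharp rates without noise. Kim et al. (2026) point out that $r_T\le R_T/T$ can be coarse under noise, and then study recommendations. Astete-Morales et al. (2016) observe that under noise the best visited point can be much better than the recommended one. The worst-case noisy bounds on $r_T$ that we know are $\tilde O(T^{-\nu/(2\nu+d)})$ from the results above and $O(T^{-2/d})$ from a grid. For $\nu>2$ our exponent is strictly better than both.

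**Credit and Weighted Acquisition.** Hvarfner et al. (2022) multiply an acquisition function by a decaying user prior. Wei et al. (2025) build the weight from the data, drawing on hindsight credit assignment (Harutyunyan et al., 2019). Our credit is an optimistic counterpart of noisy expected improvement (Letham et al., 2019).

**Geometry of Optimistic Designs.** Banerjee et al. (2023) show that low regret on curved action sets forces design eigenvalues of order $\sqrt T$. Fan et al. (2025) show that LinUCB on a ball develops an isotropic bulk of that order. The latter is the closest precedent for Theorem 5.3. In our nonparametric setting one must also prove that GP-UCB learns the curvature.

**Tools.** The exponent $2/d$ is that of polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975), and our credit step resembles greedy refinement of polytopes (Kamenev, 1992). We also use local polynomial bandit models (Liu et al., 2021), data selection under misspecification (Zhang et al., 2023), barycentric spanners (Awerbuch and Kleinberg, 2008), and the Yomdin–Gromov lemma.

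## 3 Preliminaries

### 3.1 Bayesian Optimization

**Problem Setting.** Let $\mathcal X=[0,1]^d$ and fix $f:\mathcal X\to\mathbb R$ with maximum $f^*$. In round $t$ a policy selects $x_t$ and sees $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$. With $\Delta(x)=f^*-f(x)$, put
$$R_T=\sum_{t\le T}\Delta(x_t),\qquad r_T=\min_{t\le T}\Delta(x_t).$$
A maximum is *regular* if the maximizer $x^*$ is unique and interior, and $\nabla^2f(x^*)$ is negative definite. Then $\Delta(x)\asymp|x-x^*|^2$ on $\mathcal X$.

**Surrogate Model.** For a kernel $k$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, let $\mu_t,\sigma_t$ be the posterior mean and standard deviation given the rounds before $t$. Write
$$\|g\|_t^2=\|g\|_k^2+\sigma^{-2}\sum_{s<t}g(x_s)^2 .$$
The posterior standard deviation of a bounded linear functional is its maximum over $\{\|g\|_t\le1\}$. Let $K_t$ be the kernel matrix of the first $t$ queries and put
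$$\Gamma_t=\log\det(I+\sigma^{-2}K_t)=\sum_{s\le t}\log\bigl(1+\sigma^{-2}\sigma_s^2(x_s)\bigr).$$
If $f\in\mathcal H_k$, then with probability at least $1-\delta$ (Abbasi-Yadkori, 2012),
$$\|f-\mu_t\|_t\le\|f\|_k+\sqrt{\Gamma_{t-1}+2\log(1/\delta)}\quad\text{for all }t.\tag{1}$$
For the squared exponential (SE) kernel, every design has $\Gamma_t\le C\log^{d+1}(t+1)$ (Srinivas et al., 2010).

We write $\mathcal F_\nu$ for the ball of radius $B$ in the Matérn-$\nu$ RKHS. Every SE ball lies in such a ball, for every $\nu$. Kernel hyperparameters are fixed throughout.

### 3.2 Credit-Weighted UCB

GP-UCB maximizes $U_t=\mu_t+\beta_t\sigma_t$. CCGBO maximizes
$$\bigl[(1-\lambda)+\lambda\,\pi_t(x)^{\tau_0/(1+t/M)}\bigr]\bigl(U_t(x)-\min U_t\bigr),$$
where $\lambda\in[0,1]$ and $\tau_0,M>0$ are fixed and $\pi_t(x)\in[0.1,1]$ is computed from the data. We take all maximizations over $\mathcal X$.

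## 4 Optimism with Counterfactual Credit

### 4.1 Counterfactual Credit

Let $\mathcal C_t$ be a set of plausible objectives. The credit of a candidate is
$$c_t(x)=\max_{g\in\mathcal C_t}\Bigl\{g(x)-\max_{s<t}g(x_s)\Bigr\}.$$
Its positive part is the largest plausible drop in the best evaluated value caused by leaving $x$ out. A point already queried has no positive credit, however uncertain its value is. Credit also certifies progress:
$$f\in\mathcal C_t\quad\Longrightarrow\quad r_{t-1}\le\max_xc_t(x).\tag{2}$$

### 4.2 Confidence Sets

We use either of two nested families. Both are compact in the uniform norm.

**Ellipsoidal sets.** For the SE kernel, $\mathcal C_t$ consists of all $g$ with $\|g\|_k\le B$ and $\|g-\mu_s\|_s\le\beta_s$ for every $s\le t$.

**Local sets.** A dyadic cube $Q$ of level $j\ge0$ is a closed cube of the regular partition of $\mathcal X$ with side $2^{-j}$. Put $\eta_j=2^{-j\nu}$. Let $\phi_Q(x)\in\mathbb R^D$ list the monomials of degree at most $\lfloor\nu\rfloor$ in the coordinates that map $Q$ onto $[0,1]^d$.

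Each cube keeps a *core* $S_{Q,t}$ of rounds before $t$, initially empty, and the matrix
$$V_{Q,t}=I+\sum_{s\in S_{Q,t}}\phi_Q(x_s)\phi_Q(x_s)^\top .$$
Round $t$ joins the core if $x_t\in Q$ and $\|\phi_Q(x_t)\|_{V_{Q,t}^{-1}}>\eta_j$. The set $\mathcal C_t$ consists of all $g\in\mathcal F_\nu$ that satisfy
$$\Bigl\|\sum_{s\in S_{Q,t}}(y_s-g(x_s))\phi_Q(x_s)\Bigr\|_{V_{Q,t}^{-1}}\le\sigma\sqrt{\log\det V_{Q,t}+2\log\frac{2^{(d+1)(j+1)}}{\delta}}\tag{3}$$
for every cube, at time $t$ and at all earlier times.

Membership in a core is decided before $y_t$ is seen. Hence Theorem 1 of Abbasi-Yadkori et al. (2011) shows that $f$ ever fails the test of a given level-$j$ cube with probability at most $2^{-(d+1)(j+1)}\delta$. By a union bound, any $f\in\mathcal F_\nu$ lies in all $\mathcal C_t$ with probability at least $1-\delta$.

### 4.3 The Acquisition Rule

> **Algorithm 1: Optimism with Counterfactual Credit**
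>
> For $t=1,2,\dots$:
> 1. If $t$ is odd, choose $x_t$ to maximize $\max_{g\in\mathcal C_t}g(x)$.
> 2. If $t$ is even, choose $x_t$ to maximize $c_t(x)$.
> 3. Observe $y_t$ and form $\mathcal C_{t+1}$.

Ties are broken measurably, and the query is arbitrary if $\mathcal C_t$ is empty. Let $g_t\in\mathcal C_t$ attain the inner maximum at $x_t$. In both kinds of round, $x_t$ is a global maximizer of $g_t$.

## 5 Theoretical Analysis

We first bound both regrets of Algorithm 1. Proofs are in the Supplementary Materials.

**Assumption 1.** We have $\nu>2$ and $f\in\mathcal F_\nu$. The kernel, $B$ and $\sigma$ are known.

**Assumption 2.** There are $d_0\in[0,d]$ and $\kappa\ge1$ such that, for all $j\ge0$ and $A\ge1$, the set $\{\Delta\le A\eta_j\}$ meets at most $\kappa A^d2^{jd_0}$ dyadic cubes of level $j$.

Assumption 2 always holds with $d_0=d$ and $\kappa=1$. At a regular maximum it holds with $d_0=0$, because the set then lies in a ball of radius $C\sqrt A\,2^{-j}$. The algorithm does not use $d_0$ or $\kappa$.

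**Theorem 5.1.** *Under Assumptions 1 and 2, let $\alpha=\nu/(2\nu+d_0)$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 1 with local sets satisfies, for all $T\ge2$,*
$$R_T=\tilde O\bigl(T^{1-\alpha}\bigr),\qquad r_T=\tilde O\bigl(T^{-\alpha(1+4/d)}\bigr).$$
*Here $\tilde O$ hides powers of $\log(T/\delta)$ and constants depending on $d,B,\sigma,\kappa$ and the kernel.*

*Suppose instead that $k$ is SE, $\|f\|_k\le B$, Assumption 2 holds for some $\nu>2$, and $\beta_t$ is nondecreasing and polylogarithmic. Then the same bounds hold with ellipsoidal sets, on the event that $\|f-\mu_t\|_t\le\beta_t$ for all $t$.*

For a given horizon, taking $\delta$ to be a negative power of $T$ gives the same rates in expectation.

**Theorem 5.2.** *Let $\nu>2$. The following hold for every policy and all large $T$, with $c>0$ independent of the policy and of $T$.*

*(i) For some $f\in\mathcal F_\nu$, with probability at least $1/2$,*
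$$r_T\ge c\,T^{-\frac{\nu}{2\nu+d}\left(1+\frac4d\right)} .$$

*(ii) Let $f\in\mathcal F_\nu$ have a regular maximum, and extend it to $\mathbb R^d$ with the same norm. Put $\bar R=\max\{\mathbb E_fR_T,\sqrt T\}$. For some $|z|\le\bar R^{-1/2}$, on the objective $f(\cdot-z)$, with probability at least $1/2$,*
$$r_T\ge c\,T^{-2/d}/\bar R .$$
*In (ii) the constant and the threshold for $T$ may depend on $f$.*

**Remark 1.** Scarlett et al. (2017) prove that the worst-case expected cumulative regret is $\Omega(T^{(\nu+d)/(2\nu+d)})$. Together with (i), this makes Algorithm 1 minimax optimal for both criteria up to logarithms. Part (ii) shows that $T^{-1/2-2/d}$ is the best locally uniform rate compatible with $\mathbb ER_T=\tilde O(\sqrt T)$.

We next show that optimism alone does not achieve these rates.

**Theorem 5.3.** *Let $k$ be SE, let $f\in\mathcal H_k$ have a regular maximum, and let $\beta_t\sim b(\log t)^q$ with $b>0$ and $q>1/2$. Let $\mathcal E$ be the event that $|f-\mu_t|\le\beta_t\sigma_t$ on $\mathcal X$ for all large $t$. Consider any policy that satisfies, on $\mathcal E$,*
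$$U_t(x_t)\ge\max U_t-o(\beta_t/\sqrt t).$$
*Put $c_d=d/\sqrt{8(d+2)}$. Almost surely on $\mathcal E$:*

*(i) $R_T\sim2c_d\,\sigma\beta_T\sqrt T$.*

*(ii) The only finite limit point of $\sqrt t\,\Delta(x_t)/(\sigma\beta_t)$ is $c_d$.*

*(iii) $r_T\sim c_d\,\sigma\beta_T/\sqrt T$, unless some query equals $x^*$ exactly.*

*The exception in (iii) has probability zero for all $x^*$ outside a countable set determined by the policy.*

**Remark 2 (Scope).** The theorem covers GP-UCB after any finite initial design. It also covers CCGBO. Its weights lie in $[1-O(1/t),1]$ and the range of $U_t$ is $O(\beta_t)$ on $\mathcal E$, so it maximizes $U_t$ to within $O(\beta_t/t)$.

By (1), $\mathcal E$ has probability one when $q>(d+1)/2$. This includes the RKHS schedule of Srinivas et al. (2010) with the usual bound on the information gain. The theorem does not cover the constant $\beta_t$ and Matérn kernel in the experiments of Wei et al. (2025), and it does not contradict their finite-budget findings.

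**Remark 3 (The Orbit).** Near $x^*$, the bonus $\beta_t\sigma_t$ grows away from the center of the design, while $f$ falls. The two effects balance on a shrinking ellipsoid around $x^*$. By (ii), late queries stay out of its interior, up to a vanishing relative error. Thus $r_T\le R_T/T$ loses only a factor of two for GP-UCB. For $d\le3$, even uniform random search, with $\mathbb Er_T=O(T^{-2/d})$, is polynomially faster on this criterion.

**Corollary 5.4.** *Let $k$ be SE and let $\|f\|_k\le B$, with a regular maximum. Take $\beta_t=B+\sqrt{C\log^{d+1}(t+1)+2\log(1/\delta)}$, with $C$ as in the bound on $\Gamma_t$. Each of the following holds with probability at least $1-\delta$.*

- *Barring an exact hit, GP-UCB and CCGBO have $\sum_{t\le T}r_t\sim2c_d\sigma\beta_T\sqrt T$.*
- *Algorithm 1, with the same kernel and $\beta_t$, has $R_T=\tilde O(\sqrt T)$ and $r_T=\tilde O(T^{-1/2-2/d})$. Its sum $\sum_{t\le T}r_t$ is bounded for $d\le3$ and is $\tilde O(T^{1/2-2/d})$ for $d\ge4$.*

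This follows from (1) and Theorems 5.1 and 5.3 by summation. Up to normalization and endpoint terms, the sum is the area under simple regret reported by Wei et al. (2025).

## 6 Conclusion

Selecting queries by counterfactual credit multiplies the exponent of the average regret by $1+4/d$ on the best-so-far criterion. For Matérn smoothness above two this is optimal in the worst case, and it is compatible with optimal cumulative regret up to logarithms. In the SE setting of Theorem 5.3, GP-UCB gains nothing in the exponent, with or without the decaying weights of CCGBO. We leave open the orbit law for Matérn kernels or constant $\beta_t$, and an efficient implementation of Algorithm 1.

# Supplementary Materials

## A Proofs

The constants $c,C$ may change from line to line.

### A.1 A Packing Lemma for Maximizers

**Lemma A.1.** *Let $g\in\mathcal F_\nu$ with $\nu>2$, and let $Q\subset\mathcal X$ be a cube of side $h$. There is a polynomial $P$ of degree at most $\ell=\lfloor\nu\rfloor$ such that the derivatives of $g-P$ of order $i\in\{0,1,2\}$ are bounded by $Ch^{\nu-i}$ on $Q$.*

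*Proof.* Extend $g$ to $\mathbb R^d$ so that $\int|\hat g(\zeta)|^2(1+|\zeta|^2)^{\nu+d/2}d\zeta\le C$, and split it at frequency $|\zeta|=1/h$. By Cauchy–Schwarz, the high-frequency part has derivatives of order $i<\nu$ bounded by $Ch^{\nu-i}$. Likewise, the low-frequency part has derivatives of order $\ell+1>\nu$ bounded by $Ch^{\nu-\ell-1}$. Take $P$ to be the Taylor polynomial of the low-frequency part at a point of $Q$. ∎

We use the following published result.

**Yomdin–Gromov lemma** (Gromov, 1987; see Binyamini and Novikov, 2019, §1.1). *Let $S\subset[0,1]^n$ have dimension at most $d$ and be defined by at most $N$ polynomial equations and inequalities of degree at most $N$. Then $S$ is covered by at most $C(n,d,N)$ maps $\varphi:(0,1)^d\to S$ of class $C^2$ whose first and second partial derivatives are bounded by $2$.*

The number of maps does not depend on the coefficients of the polynomials. This allows the next lemma to handle near-optimal sets that are thin or curved.

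**Lemma A.2.** *Let $Q\subset\mathcal X$ be a cube of side $h$. Let $g_1,\dots,g_m\in\mathcal F_\nu$, and let $x_i\in Q$ maximize $g_i$ over $Q$. Suppose that $W\ge h^\nu$ and that, for some number $F$, $|g_i(x_j)-F|\le W$ for all $i,j$. If $m\ge C$, there are $i\ne j$ with*
$$\max\{g_i(x_i)-g_i(x_j),\ g_j(x_j)-g_j(x_i)\}\le CWm^{-2/d}.$$

*Proof.* Rescale $Q$ to $[0,1]^d$. By Lemma A.1, $g_i-F=P_i+b_i$ with $\|b_i\|_{C^2}\le CW$. Hence $|P_i(x_j)|\le C_1W$ for all $i,j$.

Let $n\le D$ be the dimension of the span of the $P_i$. Choose $q_1,\dots,q_n$ among the $P_i$ to maximize the absolute determinant in a fixed basis of that span. By Cramer's rule, $P_i=\sum_la_{il}q_l$ with $|a_{il}|\le1$. The set
$$S=\{(x,z)\in[0,1]^{d+n}:\ q_l(x)=C_1W(2z_l-1)\text{ for all }l\}$$
has dimension at most $d$ and contains a point above every $x_i$.

Cover $S$ by boundedly many Yomdin–Gromov maps $\varphi=(\varphi^x,\varphi^z)$. For each of them,
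$$g_i\circ\varphi^x=F+C_1W\sum_la_{il}(2\varphi^z_l-1)+b_i\circ\varphi^x$$
has second derivatives bounded by $CW$.

Assign to each $x_i$ a map and a preimage $v_i\in(0,1)^d$. By the pigeonhole principle, two indices $i\neq j$ share a map and satisfy $|v_i-v_j|\le Cm^{-1/d}$. The point $v_i$ maximizes $g_i\circ\varphi^x$ on an open cube, so the gradient vanishes there. Taylor's theorem gives $g_i(x_i)-g_i(x_j)\le CW|v_i-v_j|^2$. The same holds with $i,j$ exchanged. ∎

### A.2 Proof of Theorem 5.1

Work on the event that $f\in\mathcal C_t$ for all $t$. Fix $T$, and consider rounds $t\le T$ and levels $j\le\log_2T$. Put $\omega=\sqrt{\log(T/\delta)}$ for local sets and $\omega=\beta_T+\sqrt{\log(T/\delta)}$ for ellipsoidal sets. In the latter case we define the cores in the same way and use them only in the proof.

**Step 1: Widths.** We have $\log\det V_{Q,t}\le D\log(1+T)$. Each round that joins the core raises this quantity by at least $\log(1+\eta_j^2)$. So a core of level $j$ has at most $n_j=C\eta_j^{-2}\log T$ rounds.

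Let $g\in\mathcal C_t$ and $e=g-f$. On $Q$, Lemma A.1 gives $e=\theta\cdot\phi_Q+b$ with $|b|\le C\eta_j$ and $|\theta|\le C$. Abbreviate $V=V_{Q,t}$ and $\phi_s=\phi_Q(x_s)$. With sums over the core,
$$V\theta=\theta+\sum_se(x_s)\phi_s-\sum_sb(x_s)\phi_s .$$
For any numbers $a_s$, $\|\sum_sa_s\phi_s\|_{V^{-1}}\le(\sum_sa_s^2)^{1/2}$. The last sum therefore has $V^{-1}$-norm at most $C\eta_j\sqrt{n_j}\le C\omega$.

The middle sum also has norm at most $C\omega$. For local sets this follows from (3), applied to $f$ and $g$. For ellipsoidal sets it follows from $\sum_{s<t}e(x_s)^2\le4\sigma^2\beta_t^2$. Thus $\|\theta\|_V\le C\omega$, and for a constant $C_0\geq 1$,
$$|g(x)-f(x)|\le\tfrac12C_0\,\omega\bigl(\|\phi_Q(x)\|_{V_{Q,t}^{-1}}+\eta_j\bigr)\qquad(x\in Q,\ g\in\mathcal C_t).\tag{4}$$

Put $w_t=\max_{g\in\mathcal C_t}|g(x_t)-f(x_t)|$ and $W_j=C_0\omega\eta_j$. Enlarge $C_0$ so that $w_t\le W_0$ always. By (4), a round with $w_t>W_j$ joins the core of every level-$j$ cube containing $x_t$.

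**Step 2: Cumulative regret.** Pair each even round $t$ with round $t-1$. Optimism gives $\Delta(x_{t-1})\le w_{t-1}$. Since $x_t$ maximizes $g_t$ and $g_t\in\mathcal C_t\subset\mathcal C_{t-1}$,
$$f(x_t)\ge g_t(x_t)-w_t\ge g_t(x_{t-1})-w_t\ge f(x_{t-1})-w_{t-1}-w_t .$$
Both regrets in the pair are therefore at most $3v_t$, where $v_t=\max\{w_{t-1},w_t\}$.

Let $N_i$ be the number of level-$i$ cubes that meet $\{\Delta\le3W_{i-1}\}$. Assumption 2 gives $N_i\le C\omega^d2^{id_0}$. A pair with $v_t\in(W_i,W_{i-1}]$ adds a round to the core of one of these cubes, so there are at most $N_in_i$ such pairs. With $\Lambda=C\omega^d\log T$,
$$\sum_{1\le i\le j}N_in_i\le\Lambda\,2^{j(2\nu+d_0)} .$$
Let $j\ge1$ be the largest level at which the right side is at most $T/10$. If there is none, then $T=O(\Lambda)$ and the theorem is trivial. By maximality, $\eta_j\le C(\Lambda/T)^\alpha$. Summing a geometric series gives
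$$R_T\le C+6\sum_{i\le j}N_in_iW_{i-1}+3TW_j\le CTW_j=\tilde O(T^{1-\alpha}).$$

**Step 3: Best-so-far regret.** At most $T/10$ pairs have $v_t>W_j$. The even queries of the other pairs satisfy $\Delta(x_t)\le3W_j$, so each can be assigned to one of the $N_j$ cubes containing it. At most $N_jn_j\le T/10$ of them join the core of their cube. At least $T/5$ even rounds remain.

Group these rounds by their cube $Q$ and by $\lfloor\log_2\det V_{Q,t}\rfloor$. There are at most $CN_j\log T$ groups, so some group has size
$$m\ge\frac{cT}{N_j\log T}\ge c\,\eta_j^{-2}.$$
Let $t_0$ be its first round. For $t$ in the group, $V_{Q,t_0}\preceq V_{Q,t}$ and the ratio of determinants is below two. Hence $V_{Q,t}\preceq2V_{Q,t_0}$ and $\|\phi_Q(x_t)\|_{V_{Q,t_0}^{-1}}\le\sqrt2\,\eta_j$.

Every $g_{t'}$ in the group lies in $\mathcal C_{t_0}$. By (4), $|g_{t'}(x_t)-f^*|\le5W_j$ for all $t,t'$ in the group. Lemma A.2 now gives $t<t'$ in the group with
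$$g_{t'}(x_{t'})-g_{t'}(x_t)\le CW_jm^{-2/d}.$$
(If $m$ is too small for the lemma, then $\eta_j\ge c$ and the claim is trivial.) The left side is at least $c_{t'}(x_{t'})=\max_xc_{t'}(x)$. By (2),
$$r_T\le CW_j\,\eta_j^{4/d}=\tilde O\bigl(T^{-\alpha(1+4/d)}\bigr).\qquad∎$$

### A.3 Proof of Theorem 5.2

Let $z$ be uniform on $[0,l]^d$, and let $f_z$ have its maximizer at $x_0+z$. Let $\mathbb P_z$ be the law of the run under $f_z$, and $\mathbb P_\circ$ its law under a reference function $f_\circ$. Put $\rho=lT^{-1/d}/8$.

Under $\mathbb P_\circ$ the queries are independent of $z$. So the probability that one of them is within $\rho$ of $x_0+z$ is at most $T(2\rho/l)^d\le1/4$. Suppose that
$$\mathbb E_z\,\mathrm{KL}(\mathbb P_\circ\|\mathbb P_z)=\frac1{2\sigma^2}\,\mathbb E_z\mathbb E_\circ\sum_{t\le T}(f_z-f_\circ)(x_t)^2\le\frac18 .\tag{5}$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence for some $z$, with $\mathbb P_z$-probability at least $1/2$, all queries are at distance at least $\rho$ from the maximizer.

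(i) Let $\psi(x)=\exp(-1/(1-|x|^2))$ on the open unit ball and zero elsewhere. Then $\psi(0)-\psi(x)\ge c\min\{|x|,1\}^2$. Take
$$f_\circ=0,\quad x_0=0,\quad l=1,\quad h=T^{-1/(2\nu+d)},\quad f_z=c_1h^\nu\psi((\cdot-z)/h).$$
By Fourier scaling, $f_z$ has norm at most $Cc_1$. The left side of (5) is at most $Cc_1^2Th^{2\nu+d}=Cc_1^2$. For small $c_1$ we therefore have both $f_z\in\mathcal F_\nu$ and (5). Since $\rho\le h$, missing the ball costs at least
$$ch^{\nu-2}\rho^2=c\,T^{-\frac{\nu-2}{2\nu+d}-\frac2d}=c\,T^{-\frac{\nu}{2\nu+d}(1+\frac4d)} .$$

(ii) Take $f_\circ=f$, $x_0=x^*$, $f_z=f(\cdot-z)$ and $l=c_1\bar R^{-1/2}$. For large $T$, the function $f_z$ has its maximum over $\mathcal X$ at $x^*+z$, with quadratic growth uniformly in $z$. Since $\nabla f(x^*)=0$ and the Hessian is bounded,
$$|f_z(x)-f(x)|\le C|z|\bigl(|x-x^*|+|z|\bigr).$$
The left side of (5) is thus at most $Cl^2(\mathbb E_fR_T+Tl^2)\le C(c_1^2+c_1^4)$. For small $c_1$, (5) holds and $|z|\le\bar R^{-1/2}$. Missing the ball costs at least $c\rho^2=cT^{-2/d}/\bar R$. ∎

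### A.4 Proof of Theorem 5.3

Rescale so that $\sigma=1$. After an affine change of variables, $x^*=0$, $\Delta(x)=|x|^2+O(|x|^3)$ and $\Delta(x)\asymp|x|^2$. We use three properties of the SE kernel:

- The norm of $\mathcal H_k$ dominates the $C^3$ norm.
- Every polynomial of degree at most two is the second-order Taylor polynomial at $0$ of an element of $\mathcal H_k$. This holds because the spectral density is positive.
- Any $n$ points have $\log\det(I+K)\le C\log^{d+1}(n+1)$.

Fix a path in $\mathcal E$ on which (1) holds for some $\delta>0$. Almost every path in $\mathcal E$ has this property. Constants may depend on the path, and all statements are for large $t$. The letter $L$ denotes a power of $\log t$ that may change from line to line. Put
$$p=\sqrt{1+d/2},\qquad a=\frac1{2p},\qquad\tau_t=\frac{\beta_t}{\sqrt t},$$
so that $c_d=da/2$.

For a positive definite matrix $P$ indexed by $0,\dots,d$, let $P'$ be its block with indices $1,\dots,d$. Define
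$$s_P(u)=\sqrt{(1,u)P^{-1}(1,u)^\top},\qquad m(P)=\max_{|u|^2\le p}\{s_P(u)-|u|^2\}.$$
Let $P_*=\mathrm{diag}(1,aI_d)$ and $F_*=da\log a-da$. The strictly concave function $r\mapsto\sqrt{1+r/a}-r$ is maximized at $r=c_d$. Hence $m(P_*)=p-c_d$.

**Lemma A.3.** *Let $P_n\succ0$ and $\rho_n\ge0$ satisfy $(P_n)_{00}\le1+o(1)$ and $\operatorname{tr}P_n'\le\rho_n+o(1)$. Then $(P_n,\rho_n)\to(P_*,da)$ under either of the following conditions:*

*(a) $\limsup\,(m(P_n)+\rho_n/2)\le p$;*

*(b) $\liminf\,(a\log\det P_n-\rho_n)\ge F_*$.*

*Proof.* (a) The sequences $\rho_n$, $P_n$ and $P_n^{-1}$ are bounded. Let $(P,\rho)$ be a limit point, and let $\lambda$ be the least eigenvalue of $P'$. We have $(P^{-1})_{00}\ge1/P_{00}\ge1$, so $m(P)\ge1$ and $d\lambda\le\rho<2p$.

For $u$ along the eigenvector of $\lambda$, the inequality $(P^{-1})'\succeq(P')^{-1}$ gives
$$\tfrac12\bigl(s_P(u)^2+s_P(-u)^2\bigr)\ge(P^{-1})_{00}+|u|^2/\lambda .$$
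Evaluating at $r=|u|^2=d\lambda/2$, we obtain
$$m(P)\ge\max_{0\le r\le p}\Bigl\{\sqrt{(P^{-1})_{00}+r/\lambda}-r\Bigr\}\ge p-\frac{d\lambda}2\ge p-\frac\rho2\ge m(P).$$
Equality holds throughout. Thus $(P^{-1})_{00}=1$, which forces $P_{00}=1$ and a zero off-diagonal block. Also $\rho=d\lambda$, which forces $P'=\lambda I$. Finally $r=d\lambda/2$ is an interior maximizer, and differentiation gives $\lambda=a$.

(b) Write $a\log\det P-\rho$ as
$$a\log\frac{\det P}{P_{00}\det P'}+a\log P_{00}+\bigl(a\log\det P'-\operatorname{tr}P'\bigr)+\bigl(\operatorname{tr}P'-\rho\bigr).$$
Along the sequence the four terms are at most $0$, $o(1)$, $F_*$ and $o(1)$. So they converge to $0,0,F_*,0$. The third term approaches $F_*$ only if $P_n'\to aI$. The other three give the remaining limits. ∎

**Step 1: The information gain along the path.** Taking $g=k(x,\cdot)$ shows that $\sigma_t(x)\ge c/\sqrt t$. Optimism therefore gives
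$$|x_t|^2\le C\Delta(x_t)\le C\beta_t\sigma_t(x_t).\tag{6}$$
Since $\sum_{s\le t}\sigma_s^2(x_s)\le C\Gamma_t\le L$, Hölder's inequality gives
$$\sum_{s\le t}|x_s|^4\le L,\qquad\sum_{s\le t}|x_s|^3\le Lt^{1/4},\qquad\sum_{s\le t}|x_s|^2\le Lt^{1/2}.\tag{7}$$

Let $\mathcal H_i$ be the subspace of functions whose derivatives of order below $i$ vanish at $0$. For $i\le3$, its unit vectors satisfy $|g(x)|\le C|x|^i$. Decompose $\mathcal H_k$ orthogonally along the chain $\mathcal H_k\supset\mathcal H_1\supset\mathcal H_2\supset\mathcal H_3$. The first three summands have dimensions $1$, $d$ and at most $d^2$. The map $K\mapsto\log\det(I+K)$ is subadditive on positive semidefinite matrices. By (7), these summands contribute at most $(1+d/2)\log t+O(\log\log t)$ to $\Gamma_t$.

For $\mathcal H_3$, split the queries at $|x_s|=\varrho$, using Fischer's determinant inequality. The inner ones contribute at most their trace, which is at most $C\sum_{|x_s|\le\varrho}|x_s|^6\le\varrho^2L$. There are at most $L/\varrho^4$ outer ones. With $\varrho=L^{-1/2}$, the total contribution is $(\log\log t)^{O(1)}$. Hence $\Gamma_t\le(p^2+o(1))\log t$.

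Moreover $\sigma_t(x_t)\to0$. Indeed, if $n$ rounds have $\sigma_t(x_t)>\epsilon$, those points alone have log-determinant at least $n\log(1+\epsilon^2)$, which bounds $n$. Consequently
$$\sum_{s\le t}\sigma_s^2(x_s)\le(p^2+o(1))\log t .\tag{8}$$

**Step 2: A drift inequality.** By (1), Step 1 and $q>1/2$, we have $\|f-\mu_t\|_t=o(\beta_t)$. Write
$$\hat\sigma_t=\sqrt t\,\sigma_t(x_t),\qquad\hat\Delta_t=\frac{\Delta(x_t)}{\tau_t},\qquad\hat R_t=\frac{R_{t-1}}{t\tau_t}.$$
The selection rule and the bound $\sigma_t\ge c/\sqrt t$ give a sequence $\epsilon_t\to0$ such that
$$m_t:=\max_x\Bigl\{(1-\epsilon_t)\sqrt t\,\sigma_t(x)-\frac{\Delta(x)}{\tau_t}\Bigr\}\le(1+\epsilon_t)\hat\sigma_t-\hat\Delta_t .\tag{9}$$
By enlarging $\epsilon_t$, we may assume from now on that $\beta_t=b(\log t)^q$ exactly.

Since $\hat R_{t+1}\le(\hat R_t+\hat\Delta_t/t)\sqrt{t/(t+1)}$ and $\hat R_t\le L$,
$$t(\hat R_{t+1}-\hat R_t)\le\hat\Delta_t-\hat R_t/2+o(1).$$
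For any sequence $\theta_t\to1$, the arithmetic–geometric mean inequality gives $(1+\epsilon_t)\hat\sigma_t\le a\theta_t\hat\sigma_t^2+p/2+o(1)$. Define the excess $E_t=m_t+\hat R_t/2-p$. Using $ap^2=p/2$, we conclude that
$$E_t\le a(\theta_t\hat\sigma_t^2-p^2)-t(\hat R_{t+1}-\hat R_t)+o(1).\tag{10}$$

**Step 3: Affine test functions.** At time $t$, write $\tilde g(u)=\sqrt t\,g(\sqrt{\tau_t}\,u)$. Uniformly over $\|g\|_t\le1$ and bounded $u$,
$$\tilde g(u)=\xi_0+\xi_1\cdot u+u^\top\xi_2u+o(1),\tag{11}$$
where $\xi_0=\sqrt t\,g(0)$, $\xi_1=\sqrt{t\tau_t}\,\nabla g(0)$ and $\xi_2=\beta_t\nabla^2g(0)/2$. Put $u_s=x_s/\sqrt{\tau_t}$ and
$$G_t=\frac1t\sum_{s<t}(1,u_s)^\top(1,u_s)+t^{-1/5}I .$$
By (7), $\|G_t\|\le L$, and $(G_t,\hat R_t)$ satisfies the standing hypotheses of Lemma A.3.

Fix a linear map that sends each affine function to an element of $\mathcal H_k$ having it as second-order Taylor polynomial. For $z\in\mathbb R^{1+d}$ this gives a function $g_z$ with $(\xi_0,\xi_1)=z$, $\xi_2=0$ and $\|g_z\|_k\le Ct^{-1/4}|z|$. It differs from its affine part by at most $Ct^{-1/4}|z||x|^3$. Since $\sum_{s<t}|x_s|^6\le L$,
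$$\|g_z\|_t^2\le z^\top G_tz .\tag{12}$$

Call $g$ *residual* if $\|g\|_t\le1$ and $g$ is orthogonal to every $g_z$ in the inner product of $\|\cdot\|_t$. By Pythagoras, (11) and (12), uniformly over residual $g$ and bounded $u$,
$$\sqrt t\,\sigma_t(\sqrt{\tau_t}\,u)\ge\sqrt{s_{G_t}(u)^2+\tilde g(u)^2}-o(1).\tag{13}$$
Orthogonality to $g_{(1,0)}$ gives $t^{-1/2}\sum_{s<t}g(x_s)=o(1)$. By (7), this implies
$$\frac1t\sum_{s<t}\bigl(\xi_0+\xi_1\cdot u_s+u_s^\top\xi_2u_s\bigr)=o(1).\tag{14}$$

Taking $g=0$ in (13) gives $m_t\ge(1-\epsilon_t)m(G_t)-o(1)$. By Lemma A.3(a), along any subsequence with $\limsup E_t\le0$,
$$G_t\to P_*,\qquad\hat R_t\to da,\qquad m_t\to p-c_d,\qquad E_t\to0 .\tag{15}$$
In particular, $\liminf E_t\ge0$ along the whole sequence.

**Step 4: The curvature is learned.** Let $\chi_t=\max\{\|\xi_2\|:\|g\|_t\le1\}$. We claim that $\chi_t\to0$.

Divide (10) by $t$, take $\theta_t=1$, and sum. By (8), $\sum_{t\le T}E_t/t\le o(\log T)$. Since $\liminf E_t\ge0$, there are times $t=t(T)\in[\sqrt T,T]$ with $E_t\to0$. The limits (15) hold at these times.

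On the sphere $|u|^2=c_d$ we have $s_{G_t}(u)\to p$. The definition of $m_t$ gives $\sqrt t\,\sigma_t(\sqrt{\tau_t}\,u)\le p+o(1)$ there. By (13), every residual $\tilde g$ tends to zero uniformly on this sphere. Separating the odd and even parts of (11) yields
$$\xi_1=o(1),\qquad\xi_2=-(\xi_0/c_d)I+o(1).$$
Substitute these into (14), using $G_t\to P_*$ and $da=2c_d$. The result is $\xi_0-(2+o(1))\xi_0=o(1)$. Hence $\xi_0\to0$ and $\xi_2\to0$, uniformly over residual $g$.

Projecting any $g$ off the span of the $g_z$ preserves $\xi_2$ and does not increase its norm. Thus $\chi_{t(T)}\to0$. Since $\|\cdot\|_t\le\|\cdot\|_T$, we obtain
$$\chi_T\le\frac{\beta_T}{\beta_{t(T)}}\chi_{t(T)}\le2^q\chi_{t(T)}\to0 .$$

**Step 5: The design converges.** Let $P_t$ be the posterior precision matrix of $(\xi_0,\xi_1)$, so that
$$z^\top P_tz=\min\{\|g\|_t^2:(\xi_0,\xi_1)=z\}.$$
By (12), $P_t\preceq G_t$, so $(P_t,\hat R_t)$ also satisfies the standing hypotheses of Lemma A.3. By (11) and Step 4, uniformly over bounded $u$,
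$$\sqrt t\,\sigma_t(\sqrt{\tau_t}\,u)=s_{P_t}(u)+o(1).\tag{16}$$

Define $F_t=a\log\det P_t-\hat R_t$. Let $v_t\le\sigma_t(x_t)$ be the posterior standard deviation at $x_t$ when the value and gradient at $0$ are also given. Compute the Gaussian mutual information between $y_t$ and this value and gradient in two ways. The normalization divides the determinant of the precision by $t(t\tau_t)^d$, so
$$\log\det P_{t+1}-\log\det P_t=\log\frac{1+\sigma_t^2(x_t)}{1+v_t^2}-\frac{p^2+o(1)}t .\tag{17}$$

Call round $t$ *near* if $|x_t|\le\beta_t^{-2}$, and *far* otherwise. In near rounds, Taylor's theorem and (6) give
$$v_t\le\frac{\chi_t|x_t|^2}{\beta_t}+C|x_t|^3\le C(\chi_t+\beta_t|x_t|)\,\sigma_t(x_t)=o(\sigma_t(x_t)).$$
The logarithm in (17) is then at least $\theta_t\hat\sigma_t^2/t$ for some $\theta_t\to1$. By (10),
$$F_{t+1}-F_t\ge\frac{E_t-o(1)}t\qquad\text{in near rounds.}$$
By (7), at most $L$ of the first $t$ rounds are far. In a far round $F_{t+1}-F_t\ge-C/\sqrt t$, so the losses in far rounds are summable.

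Fix $\zeta>0$. By (16) and Lemma A.3(a), $F_t\to F_*$ along any subsequence on which $E_t\to0$. Hence there is $\zeta'>0$ such that, for large $t$, $F_t\le F_*-\zeta$ implies $E_t\ge2\zeta'$. While $F_t$ is below this level, each near round therefore raises it by at least $\zeta'/t$. The harmonic series over near rounds diverges, so $F_t$ exceeds the level infinitely often.

A step that crosses the level downward loses only $o(1)$. Until the next return, the only further losses form a tail of the summable far losses. Thus $\liminf F_t\ge F_*-\zeta$. Since $\zeta$ was arbitrary, Lemma A.3(b) gives
$$P_t\to P_*,\qquad\hat R_t\to da=2c_d .$$
This proves (i).

**Step 6: The orbit.** Suppose that $\hat\Delta_t\to r<\infty$ along a subsequence. By (16), $\hat\sigma_t\to\sqrt{1+r/a}$ along it, and $\liminf m_t\ge p-c_d$. So (9) gives
$$\sqrt{1+r/a}-r\ge p-c_d ,$$
which forces $r=c_d$. By (i), each window $[(1-\zeta)T,T]$ contains a round with $\hat\Delta_t\le C/\zeta$, so a finite limit point exists. This proves (ii).

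The same rounds show that $\limsup r_T/\tau_T\le c_d/\sqrt{1-\zeta}$ for every $\zeta\in(0,1)$. Conversely, (ii) gives $\Delta(x_t)\ge(c_d-\zeta)\tau_t$ for all large $t$, and $\tau_t$ eventually decreases to zero. If no query equals $x^*$, the finitely many earlier queries have positive regret. Hence $r_T\sim c_d\tau_T$, which is (iii).

Finally, because the noise is Gaussian, the law of any finite history under $f$ is absolutely continuous with respect to its law under the zero function. Under the latter law each $x_t$ has countably many atoms. If $x^*$ lies outside the union of these atoms, an exact hit has probability zero. ∎
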